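\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\Ftr}{F_{\rm tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{On the exact cost of de-symmetrizing a regular graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the adjacency matrix of a randomly labelled $d$-regular graph on $n$ vertices, and let $T$ be its top right $n/2\times n/2$ corner. Tikhomirov and Youssef showed that the second singular value $s_2(T)$ controls $s_2(A)$ up to an unspecified factor. We determine the best possible relation. If $\sigma=\sqrt{d(1-d/n)}\to\infty$, $s>1$ is fixed, and $s_2(T)\leq(s+o(1))\sigma$ with high probability, then
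$$s_2(A)\leq\big(s+\sqrt[4]{s^4-s^2}+o(1)\big)\sigma.$$
For every $s>1$ we construct undirected regular graphs, of degree $\Omega(n^{3/4})$, which attain this bound. For undirected vertex-transitive graphs, the optimal coefficient is instead $1+2\sqrt{s^2-s}$.
\end{abstract}

\section{Introduction}

Given integers $0<d<n$, let $\mathcal M_n(d)$ be the set of $n\times n$ matrices with entries in $\{0,1\}$ and with all row and column sums equal to $d$, and put
$$\sigma:=\sqrt{d(1-d/n)}.$$
A random matrix is \textit{jointly exchangeable} if its law does not change when one permutation is applied to both its rows and its columns. An example is the adjacency matrix of a fixed graph whose vertices are labelled uniformly at random. By the \textit{corner} of an $n\times n$ matrix we mean its top right $\lfloor n/2\rfloor\times\lfloor n/2\rfloor$ submatrix, and $s_2(\cdot)$ stands for the second largest singular value.

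Tikhomirov and Youssef \cite{TY} compared a jointly exchangeable matrix $A$ with its corner $T$. For $A\in\mathcal M_n(d)$ and $d\geq C\ln n$, their Theorem~1.3 gives
\begin{equation}\label{eq: TY}
\Prob\{s_2(A)\geq L\sqrt d\}\leq c^{-1}\,\Prob\{s_2(T)\geq cL\sqrt d\},\qquad L\geq C,
\end{equation}
with universal constants $c,C>0$. The corner carries no symmetry constraint, and this ``de-symmetrization'' was used in \cite{TY2} to prove that $s_2(A)=O(\sqrt d)$ for dense uniform random regular graphs. Comparison with a random off-diagonal block, at the price of a constant factor, goes back at least to Bourgain and Tzafriri \cite{BT}.

In questions about the spectral gap the constant matters. For uniform random regular graphs of growing degree, the value $(2+o(1))\sigma$ was eventually established by other methods; see \cite{sarid,he} and the references there. In this note, we ask exactly how much is lost in passing to the corner. The answer is given by the function
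$$F(s):=s+\sqrt[4]{s^4-s^2},\qquad s\geq1.$$

\begin{theorem}\label{th: upper}
For every $\eta>0$ there is $C=C(\eta)$ with the following property. Let $\sigma\geq C$, let $A$ be a jointly exchangeable random matrix with values in $\mathcal M_n(d)$, and let $T$ be its corner. Then
$$\Prob\big\{s_2(A)\geq(1+\eta)F(s)\,\sigma\big\}\leq C\,\Prob\big\{s_2(T)\geq s\,\sigma\big\}\quad\mbox{for all }s\geq1.$$
\end{theorem}

Here $A$ need not be symmetric, and $d$ need not exceed $\ln n$. The proof also gives a norm comparison for general real matrices whose entries are small relative to the norms of their rows and columns (Proposition~\ref{p: norm}). Our main result is that $F$ cannot be lowered at any point $s>1$, even for undirected graphs.

\begin{theorem}\label{th: example}
Fix $s>1$. Let $n=(q^{r+1}-1)/(q-1)\to\infty$, where the prime power $q$ and the integer $r\geq4$ may both vary. There are simple undirected $d$-regular graphs on $n$ vertices, with $d=(1+o(1))n/q$, whose adjacency matrices $A$, under a uniform random labelling, satisfy
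$$s_2(A)=(F(s)+o(1))\,\sigma\quad\mbox{and}\quad\Prob\big\{s_2(T)\leq(s+o(1))\,\sigma\big\}\to1.$$
\end{theorem}

The examples cover the densities $1/q$, as well as the degrees $d\sim n^{1-1/r}$. We do not know the optimal function if one restricts attention to much sparser graphs.

The case $s=\sqrt2$ is of special interest, since $\sqrt2\,\sigma$ is the edge of the limiting singular value distribution of a corner with independent entries of density $d/n$. From such a corner one can deduce
$$s_2(A)\leq\big(\sqrt2+\sqrt[4]2+o(1)\big)\sigma,\qquad\sqrt2+\sqrt[4]2=2.603\ldots,$$
and nothing better. Thus no inequality of the form \eqref{eq: TY} which is valid for all exchangeable regular graphs can produce the Ramanujan constant $2$ from this input.

The graphs of Theorem~\ref{th: example} have a small set of exceptional vertices. If all vertices are alike, the answer changes. Put $\Ftr(s):=1+2\sqrt{s^2-s}$, so that $\Ftr(\sqrt2)=2.530\ldots$

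\begin{theorem}\label{th: transitive}
If $A$ is almost surely the adjacency matrix of an undirected vertex-transitive graph, then Theorem~\ref{th: upper} holds with $\Ftr$ in place of $F$. Conversely, for every $s>1$ there are Cayley graphs on $n=4^k\to\infty$ vertices, with $d/n$ converging to a number in $(0,1/2)$, which satisfy the two displayed relations of Theorem~\ref{th: example} with $\Ftr$ in place of $F$.
\end{theorem}

We work with the matrix $X-DXD$, where $X$ is deterministic and $D$ is a diagonal matrix of random signs. The same matrix appears in recent work of Lin and Zhou \cite{LZ} on the Bilu--Linial problem. They bound the norm of a signed adjacency matrix under a condition on the roots of a mixed determinantal polynomial, which they represent through random cuts. They also show that this condition does not force the Ramanujan bound. Our hypothesis concerns the typical norm of the cut instead.

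It is known that random signs make a matrix with small entries behave like a free variable; see \cite{AF,MMP}, and \cite{DLS} for iterations of $XD$. Lemma~\ref{l: words} below is an elementary statement of this kind. We locate outliers through a resolvent, as in the theory of spiked matrices \cite{BN}. These tools reduce both sides of our problem to tridiagonal matrices, where the two bounds meet.

Section~2 collects notation and auxiliary lemmas. Theorems~\ref{th: upper}, \ref{th: example} and~\ref{th: transitive} are proved in Sections~3, 4 and~5, respectively.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the vector of ones, and $\preceq$ for the positive semidefinite order. Error terms in matrix identities refer to the spectral norm. For $I\subset[n]$, let $P_I$ be the coordinate projection onto $\R^I$, and let $Q_I$ be the orthogonal projection onto the vectors in $\R^I$ with zero sum. From now on, $m:=\lfloor n/2\rfloor$, the pair $(I,J)$ is a uniform random pair of disjoint $m$-subsets of $[n]$, and $S$ is uniform among all subsets of $[n]$. The corner of a randomly relabelled matrix is its $I\times J$ submatrix.

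To a number $s>1$ we attach $\gamma:=s-\sqrt{s^2-1}$, $L:=F(s)$ and $\ell:=2s-L$. Then
\begin{equation}\label{eq: parameters}
0<\gamma<1,\qquad0<\ell<L,\qquad\gamma+\gamma^{-1}=L+\ell=2s,\qquad L\ell=s\gamma.
\end{equation}

The first lemma allows us to replace $(I,J)$ by $(S,S^c)$.

\begin{lemma}\label{l: coupling}
There is a coupling of $S$ and $(I,J)$ such that for every $n\times n$ matrix $M$, both
$$\E\big|\|P_SMP_{S^c}\|-\|P_IMP_J\|\big|\quad\mbox{and}\quad\E\big(\|Q_SMQ_{S^c}\|-\|Q_IMQ_J\|\big)_+$$
are $O(n^{-1/4})\|M\|$.
\end{lemma}
\begin{proof}
Order $[n]$ uniformly at random. Let $I$ be the first $m$ elements, $J$ the last $m$, and $S$ the first $K$, where $K$ is an independent ${\rm Bin}(n,1/2)$ variable. Given $S$, each of its elements lies outside $I$ with probability at most $|K-m|/m$. Hence a unit vector $a\in\R^S$ determined by $S$ satisfies $\E\|a-P_Ia\|^2=O(n^{-1/2})$. If $a$ has zero sum, then also
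$$\|a-Q_Ia\|^2=\|a-P_Ia\|^2+\frac1m\Big(\sum_{i\notin I}a_i\Big)^2\leq\frac nm\|a-P_Ia\|^2.$$
The same holds for $S^c$ and $J$. Applying this to the top singular vectors of $P_SMP_{S^c}$ and of $Q_SMQ_{S^c}$, we bound the positive parts of both differences. For the negative part of the first one, condition on $(I,J,K)$ and argue in the same way with the top singular vectors of $P_IMP_J$.
\end{proof}

For the next two statements, let $X$ be a symmetric matrix with $\|X\|=O(1)$ and $|X_{ij}|\leq\varepsilon$, whose index set is partitioned into classes of size at most two. Let $D$ be the diagonal matrix obtained by giving each class an independent uniform sign. Define
$$\Delta(B):=\E\,DBD,\qquad\Psi(B):=\Delta(XBX).$$
Thus $\Delta$ keeps the entries whose two indices lie in the same class. Both maps preserve the order $\preceq$, and $\|\Delta(X)\|\leq2\varepsilon$. Put $Z_0:=\Id$ and $Z_k:=(DX)^{k-1}D$ for $k\geq1$.

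\begin{lemma}\label{l: words}
For fixed $k,l\geq0$ and a non-random matrix $B$ with $\|B\|=O(1)$,
$$\E\,Z_k^\top BZ_l=\begin{cases}O(\varepsilon),&k\neq l,\\ \Psi^{k-1}(\Delta(B))+O(\varepsilon),&k=l\geq1.\end{cases}$$
\end{lemma}
\begin{proof}
Call $\omega=(i_1,\dots,i_k)$ a path if its indices lie in distinct classes. At most $2^kk!$ paths visit a given set of classes. For a unit vector $y$, put
$$a_y(\omega):=y_{i_1}X_{i_1i_2}\cdots X_{i_{k-1}i_k},\qquad\xi_\omega:=D_{i_1i_1}\cdots D_{i_ki_k}.$$
The rows of $X$ have bounded norms, so $\sum_\omega a_y(\omega)^2=O(1)$. Define $\widetilde Z_ky:=\sum_\omega a_y(\omega)\xi_\omega e_{i_k}$ and $\widetilde Z_0:=\Id$. Then $\widetilde Z_1=Z_1$, and
$$DX\widetilde Z_ky-\widetilde Z_{k+1}y=\sum_\omega\sum_j a_y(\omega)X_{i_kj}\,\xi_\omega D_{jj}e_j,$$
where $j$ runs over the at most $2k$ indices in the classes visited by $\omega$. Two of the random vectors $\xi_\omega D_{jj}e_j$ are orthogonal in $L_2$ unless they have the same $j$ and the same set of visited classes. So the squared $L_2$-norm of the sum is at most $2^kk!\cdot2k\varepsilon^2\sum_\omega a_y(\omega)^2$. By induction, $\E\|Z_ky-\widetilde Z_ky\|^2=O(\varepsilon^2)$. The entries of $\widetilde Z_k$ are homogeneous multilinear polynomials of degree $k$ in the signs, which settles the case $k\neq l$.

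The case $k=l=1$ is the definition of $\Delta$. Let $k=l\geq2$ and $B':=B-\Delta(B)$. For unit vectors $y,y'$ we have
$$\E\la\widetilde Z_ky',B'\widetilde Z_ky\ra=\sum a_{y'}(\omega')a_y(\omega)B'_{i_k'i_k},$$
where the sum is over pairs of paths visiting the same classes. In a nonzero term, $i_k'$ lies in the class of one of $i_1,\dots,i_{k-1}$. By the Cauchy--Schwarz inequality, the square of the sum is at most $O(1)\sum_\omega a_y(\omega)^2\sum_j(B'_{ji_k})^2$, with $j$ running over those $k-1$ classes. Bound the factor $X_{i_{k-1}i_k}^2$ by $\varepsilon^2$ and sum over $i_k$ first; the result is $O(\varepsilon^2)$. Since $D$ commutes with $\Delta(B)$, we get
$$\E\,Z_k^\top BZ_k=\E\,Z_k^\top\Delta(B)Z_k+O(\varepsilon)=\E\,Z_{k-1}^\top X\Delta(B)XZ_{k-1}+O(\varepsilon),$$
and induction completes the proof.
\end{proof}

\begin{cor}\label{c: tridiagonal}
Let $H:=X-DXD$ and $V_k:=(-1)^{k(k+1)/2}D^k(XD)^k$. For fixed $0\leq k\leq l$, up to errors $O(\varepsilon)$,
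$$\E\,V_k^\top V_l=\delta_{kl}\Psi^k(\Id),\qquad
\E\,V_k^\top HV_l=\begin{cases}(-1)^k\Psi^k(X),&l=k,\\ \Psi^{k+1}(\Id),&l=k+1,\\ 0,&l>k+1.\end{cases}$$
\end{cor}
\begin{proof}
Put $Y_k:=(XD)^k$, so that $DY_k=Z_{k+1}$, and $Y_k=XZ_k$ for $k\geq1$. For all $k,l\geq0$, Lemma~\ref{l: words} gives, up to $O(\varepsilon)$,
$$\E\,Y_k^\top BY_l=\delta_{kl}\Psi^k(B),\qquad\E\,Y_k^\top DXDY_l=0,\qquad\E\,Y_k^\top DY_l=0.$$
This proves the first assertion. For the second, note that $DH=-HD$. Therefore $Y_k^\top D^kHD^lY_l$ equals $(-1)^kY_k^\top(X-DXD)Y_l$ when $k+l$ is even, and $(-1)^k(Y_k^\top Y_{l+1}-Y_{k+1}^\top Y_l)$ when $k+l$ is odd. Finally, the signs in $V_k$ and $V_{k+1}$ have product $(-1)^{k+1}$.
\end{proof}

The last lemma will make our examples exactly regular.

\begin{lemma}\label{l: regular}
Let $n$ be large, and let $h,d_0$ be integers with $\ln n\leq h\leq10^{-4}d_0$. Let $\Gamma$ be a simple graph on $[n]$ with all degrees in $[d_0-h,d_0+h]$. Assume that for all $u\neq v$, at least $d_0/3$ vertices are adjacent to $u$ but not to $v$. Then $\Gamma$ can be turned into a simple regular graph by adding or deleting at most $204h$ edges at each vertex.
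\end{lemma}
\begin{proof}
Let $d$ be the largest even integer not exceeding the average degree. Delete fewer than $n$ edges, at most $20$ at each vertex, to make the average degree equal to $d$. This can be done greedily: fewer than $n/10$ vertices ever lose $20$ edges, and they cannot cover the remaining edges. All degrees are now within $3h$ of $d$.

Fix a list of pairs $(u,v)$, with each vertex occurring at most $3h$ times, such that moving one unit of degree from $u$ to $v$ for each pair makes the graph regular. Process the pairs in turn. Choose $w\neq v$ uniformly among the vertices which are adjacent to $u$, both in $\Gamma$ and at present, and are not at present adjacent to $v$. Replace the edge $uw$ by $vw$. Stop if some vertex has been chosen $100h$ times. Until then, at most $204h$ edges have been changed at each vertex, so there are at least $d_0/4$ choices at each step. A given $w$ can be chosen only at the at most $4hd_0$ steps where $u$ is its neighbour in $\Gamma$. Hence the probability of stopping is at most
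$$n\binom{4hd_0}{100h}(4/d_0)^{100h}\leq n\,(0.16e)^{100h}<1.\qedhere$$
\end{proof}

\section{Proof of Theorem~\ref{th: upper}}

It is convenient to work with sequences, whose index we suppress.

\begin{prop}\label{p: norm}
Fix $\eta>0$. Consider a sequence of non-random real square matrices $M$, with all rows and columns of norm at least $1$ and with $\max|M_{ij}|\to0$, and a sequence of numbers $s\geq1$ such that $\|M\|\geq(1+\eta)F(s)$. Then there is $c>0$ such that, along a subsequence,
$$\Prob\big\{\|P_IMP_J\|\geq s+c\|M\|\big\}\geq c.$$
If $M\one=M^\top\one=0$, the same holds for $Q_IMQ_J$.
\end{prop}
\begin{proof}
Necessarily, the size $n$ of $M$ tends to infinity. Put
$$\lambda:=\|M\|,\qquad X:=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad H:=X-DXD,$$
where the classes are $\{i,n+i\}$. Let $S$ be the set of $i\leq n$ with $D_{ii}=1$, and let $x$ be a unit vector with $Xx=\lambda x$. After passing to a subsequence, we will find a constant $c_1>0$, numbers $\tau\in[2s+c_1\lambda,2\lambda]$, and uniformly bounded random vectors $f$ such that
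\begin{equation}\label{eq: goal}
\E\la f,(H-\tau)f\ra\geq c_1\lambda.
\end{equation}

\textit{Case 1: $\lambda\to\infty$.} Since $F(s)\geq2s-1$, we have $2s\leq\lambda/(1+\eta)+1$. Also $\E\la x,Hx\ra=\lambda-o(1)$. So we may take $f:=x$ and $\tau:=\lambda/(1+\eta/2)$.

\textit{Case 2: $\lambda$ and $s$ converge to finite limits.} Fix $s'>\lim s$ with $F(s')<\lim\lambda$. Put $\tau:=2s'$, and let $\gamma,L,\ell$ be the parameters attached to $s'$. Define
$$g_k:=\la x,\Psi^k(\Id)x\ra,\qquad h_k:=\la x,\Psi^k(X)x\ra.$$
The assumption on the rows and columns says that $\Psi(\Id)\succeq\Id$, whence $1=g_0\leq g_1\leq\dots$ We have no information on $h_1,h_2,\dots$, and the test vector is designed so that they cancel. Let $D'$ be an independent copy of $D$, and set
$$\varphi:=\ell/L,\qquad\beta:=\frac{1+\varphi}2,\qquad z:=D'x,\qquad y:=\varphi z+\sqrt{1-\varphi^2}\,x.$$
For a large fixed $K$, let $p_0:=1$, $p_k:=\beta\gamma^k/\sqrt{g_k}$ for $1\leq k\leq K$, $p_{K+1}:=0$, and
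$$f:=\sum_{k=0}^KV_ky_k,\qquad y_k:=p_ky+p_{k+1}Xz.$$
If $B=\Delta(B)$ is symmetric and bounded, then
$$\E\la y,By\ra=\la x,Bx\ra,\qquad\E\la Xz,BXz\ra=\la x,\Psi(B)x\ra,$$
and $\E\la y,BXz\ra=\varphi\la x,B\Delta(X)x\ra=o(1)$. This applies to every matrix on the right-hand sides in Corollary~\ref{c: tridiagonal} except $\Psi^0(X)=X$, for which
$$\E\la y_0,Xy_0\ra=(1-\varphi^2)\lambda+2\varphi p_1g_1+p_1^2h_1+o(1).$$
Apply the corollary conditionally on $D'$, and write $\Sigma:=\sum_{k=1}^K\gamma^{2k}$. Up to errors $o(1)$, we obtain
\begin{align*}
\E\|f\|^2&=\sum_{k=0}^K\big(p_k^2g_k+p_{k+1}^2g_{k+1}\big)=1+2\beta^2\Sigma,\\
\E\la f,Hf\ra&=(1-\varphi^2)\lambda+2\varphi p_1g_1+p_1^2h_1+\sum_{k=1}^K(-1)^k\big(p_k^2h_k+p_{k+1}^2h_{k+1}\big)\\
&\qquad+2\sum_{k=0}^{K-1}\big(p_kp_{k+1}g_{k+1}+p_{k+1}p_{k+2}g_{k+2}\big)\\
&=(1-\varphi^2)\lambda+4\beta p_1g_1+4\sum_{k=1}^{K-1}p_kp_{k+1}g_{k+1}\\
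&\geq(1-\varphi^2)\lambda+4\beta^2\Sigma/\gamma,
\end{align*}
where the inequality uses $g_{k+1}\geq g_k$. By \eqref{eq: parameters}, we have $(1-\varphi^2)L=(1-\varphi)\tau$, $2\beta^2\gamma=\varphi\tau$ and $(2/\gamma-\tau)\Sigma=\gamma(1-\gamma^{2K})$. Therefore
$$\E\la f,(H-\tau)f\ra\geq(1-\varphi^2)(\lambda-L)-\varphi\tau\gamma^{2K}-o(1),$$
and \eqref{eq: goal} holds if $K$ is large enough.

\smallskip

In both cases $\la f,(H-\tau)f\ra=O(\lambda)$ pointwise. Thus, by \eqref{eq: goal}, the probability that $\|H\|>\tau$ is bounded away from zero. Moreover,
\begin{equation}\label{eq: cut}
\|H\|=2\max\big(\|P_SMP_{S^c}\|,\|P_{S^c}MP_S\|\big),
\end{equation}
and the two norms on the right are equidistributed. Lemma~\ref{l: coupling} gives the first assertion.

Now let $M\one=M^\top\one=0$, and let $e$ be either of the vectors $(\one,0)/\sqrt n$ and $(0,\one)/\sqrt n$. Then $Xe=0$ and $x\perp e$. Both $f$ and $Df$ are signed sums of vectors $(XD)^ky_k$ and $Z_{k+1}y_k$ (in Case~1, $K=0$ and $y_0=x$). The former are orthogonal to $e$ for $k\geq1$, and $\E\la y_0,e\ra^2\leq1/n$. For the latter, $\|\Delta(ee^\top)\|=1/n$ and Lemma~\ref{l: words} give $\E\la Z_{k+1}y_k,e\ra^2\to0$; for $k=0$ this needs no bound on $\|X\|$.

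Let $Q$ act as $Q_S+Q_{S^c}$ on each half of $\R^{2n}$. Its kernel is spanned by the four vectors of the form $e,De$, whose Gram matrix tends to the identity in probability. Hence $\|f-Qf\|\to0$ in probability, and \eqref{eq: goal} holds for $Qf$ with the constant $c_1/2$. Since $\|QHQ\|$ is given by \eqref{eq: cut} with $Q_S,Q_{S^c}$ in place of $P_S,P_{S^c}$, we conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: upper}]
Relabel $A$ by an independent uniform permutation and condition on $A$. If the theorem fails, we get a sequence of non-random $A\in\mathcal M_n(d)$ and $s\geq1$ with $\sigma\to\infty$ and $s_2(A)\geq(1+\eta)F(s)\sigma$, whose $I\times J$ submatrices $T$ satisfy $\Prob\{s_2(T)\geq s\sigma\}\to0$.

Put $M:=\sigma^{-1}(A-\frac dn\one\one^\top)$. Its rows and columns have norm $1$ and sum $0$, its entries are at most $1/\sigma$ in absolute value, and $\|M\|=s_2(A)/\sigma$. By Proposition~\ref{p: norm}, along a subsequence, with probability at least $c$ there are unit vectors $a\in\R^I$, $b\in\R^J$ with zero sums such that $\la a,Mb\ra\geq s+c$.

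Let $u:=P_I\one/\sqrt m$ and $v:=P_J\one/\sqrt m$. The matrix $\E vv^\top$ is a multiple of $\one\one^\top$ plus a multiple of $\Id$ not exceeding $\Id/n$. So $\E\|Mv\|^2\leq1$, and likewise $\E\|M^\top u\|^2\leq1$. Thus, with probability at least $c/2$, the compression of $T/\sigma$ to the orthonormal pairs $(u,a)$ and $(v,b)$ is
$$\begin{pmatrix}\frac{dm}{n\sigma}+O(1)&O(1)\\O(1)&\la a,Mb\ra\end{pmatrix},\qquad\la a,Mb\ra\geq s+c.$$
We have $d/\sigma\geq\|M\|\geq(1+\eta)(2s-1)$ and $d/\sigma\geq\sigma\to\infty$, so $\frac{dm}{n\sigma}-s\to\infty$. Hence the symmetric part of this $2\times2$ matrix eventually dominates $s\,\Id$, and both of its singular values are at least $s$. This gives $s_2(T)\geq s\sigma$ with probability at least $c/2$, a contradiction.
\end{proof}

\section{The extremal graphs}

We start from a graph whose nontrivial singular values are all equal, add a perturbation with very small entries, and round the result to a regular graph. Fix $s>1$ with its parameters $\gamma,L,\ell$. By \eqref{eq: parameters}, $1/L+1/\ell=2/\gamma$, so we may define
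\begin{equation}\label{eq: t}
t:=\frac1\gamma-\frac1L=\frac1\ell-\frac1\gamma>0.
\end{equation}

Identify $[n]$ with the one-dimensional subspaces of $\mathbb F_q^{r+1}$. Let $A_0$ be the $0/1$ matrix of the orthogonality relation for the standard bilinear form. It is symmetric, and its diagonal may contain ones. Its row sums equal $d_0:=(n-1)/q$, and
$$A_0^2=\sigma_0^2\,\Id+\mu\,\one\one^\top,\qquad\sigma_0^2:=q^{r-1},\quad\mu:=d_0-\sigma_0^2.$$
With $p:=d_0/n\leq1/2$, we have $\mu\leq np^2$ and $\sigma_0^2=d_0(n-d_0)/(n-1)\geq d_0/2$. Since $r\geq4$, also $\sigma_0\geq(n/2)^{3/8}$. Put
$$\alpha:=(d_0-\sigma_0)/n,\qquad X:=\sigma_0^{-1}(A_0-\alpha\one\one^\top).$$
Then $X^2=\Id$, $X\one=\one$ and $|X_{ij}|\leq\varepsilon:=1/\sigma_0=O(n^{-3/8})$. For $i\neq j$,
\begin{equation}\label{eq: codegree}
\sum_uX_{iu}^2X_{ju}^2\leq\sigma_0^{-4}(\mu+2d_0p^2+np^4)=O(1/n).
\end{equation}
In this section all classes are singletons. We write $W_k:=X(DX)^{k-1}$, which is a symmetric orthogonal matrix. The next lemma chooses the exceptional vertices.

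\begin{lemma}\label{l: U}
One can choose non-random sets $U\subset[n]$ and unit vectors $x\in\R^U$ such that, with
$$N:=t\,XP_UX+L\,xx^\top-xx^\top X-Xxx^\top,$$
the following hold:
\begin{enumerate}
\item $\|x\|_\infty=o(1)$, $\la x,Xx\ra=o(1)$ and $\la x,\one\ra=O(\ln n)$;
\item $\max_{i\neq j}|N_{ij}|=O(n^{-0.65})$, $\max_i|N_{ii}|=o(1)$ and $\|N\one\|_\infty=o(1)$;
\item $\|P_UW_kP_U\|\to0$ in probability, for each fixed $k\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho:=n^{-0.35}$. Let $\zeta$ be independent of $D$ and have independent coordinates, equal to $\pm1$ with probability $\rho/2$ each and to $0$ otherwise. Let $U$ be its support and $x:=\zeta/\sqrt{|U|}$. By Bernstein's inequality and the union bound, with probability $1-o(1)$ we have
\begin{gather*}
|U|\geq\rho n/2,\qquad|\la\zeta,\one\ra|\leq\sqrt{\rho n}\ln n,\qquad\|X\zeta\|_\infty,\,\|XP_U\one\|_\infty\leq\sqrt\rho\ln n,\\
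(XP_UX)_{ii}\leq2\rho,\qquad|(XP_UX)_{ij}|\leq\sqrt{\rho/n}\,\ln n\quad(i\neq j).
\end{gather*}
In the last estimate, the sum has mean zero, terms of size $O(n^{-3/4})$, and variance $O(\rho/n)$ by \eqref{eq: codegree}. It follows that $\|x\|_\infty^2=O(n^{-0.65})$ and $\|Xx\|_\infty=O(n^{-1/2}\ln n)$. Further, $|\la x,Xx\ra|\leq\|X\zeta\|_\infty$ and
$$N\one=tXP_U\one+\la x,\one\ra\big((L-1)x-Xx\big).$$
This gives the first two properties.

We have $Z_{k+1}=DW_kD$ and $\|\Psi(e_ie_i^\top)\|\leq\varepsilon^2$. So Lemma~\ref{l: words} with $B=e_ie_i^\top$ yields $\E(W_k)_{ij}^2=O(\varepsilon)$. For polynomials of bounded degree in independent signs, the $L_{200}$-norm is at most a constant times the $L_2$-norm \cite[Theorem~9.21]{OD}. Hence $\E\max_{i,j}(W_k)_{ij}^2=O(n^{0.02}\varepsilon)$.

Let $W$ be $W_k$ with its diagonal removed, and expand ${\rm tr}\,W^4\leq16n$ over closed walks. The walks visiting two or three vertices have nonnegative weights, with totals at most $n\max W_{ij}^2$ and $2n$, respectively. Consequently,
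$$\E\|P_UWP_U\|^4\leq16\rho^4n+2\rho^3n+\rho^2n\cdot O(n^{0.02}\varepsilon)=o(1).$$
Thus $\sum_k2^{-k}\E\|P_UW_kP_U\|\to0$, the expectation being over both $\zeta$ and $D$. By Markov's inequality, we can fix $\zeta$ so that all three properties hold.
\end{proof}

Put $M:=X+N$. The last three terms of $N$ make $x$ an approximate eigenvector with eigenvalue $L$; in particular,
\begin{equation}\label{eq: spike}
\la x,Mx\ra=L+t\|P_UXx\|^2-\la x,Xx\ra\geq L-o(1).
\end{equation}
The first term serves to hide this eigenvalue from a random cut.

\begin{lemma}\label{l: small cut}
With probability $1-o(1)$, we have $\|P_IMP_J\|\leq s+o(1)$.
\end{lemma}
\begin{proof}
The matrix $H:=M-DMD$ has symmetric spectrum, and $\|H\|=2\|P_SMP_{S^c}\|$ for $S=\{i:D_{ii}=1\}$. Since $\|M\|=O(1)$, by Lemma~\ref{l: coupling} it suffices to show that $H\preceq(\tau+o(1))\Id$ for each fixed $\tau>2s$. Here and below, $o(1)$ is understood in probability.

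Put $X':=-DXD$ and $H_0:=X+X'$. Let $R_0:\R^U\to\R^n$ be the inclusion. Define isometries $R_k$, $k\in\Z$, by $R_{k+1}=XR_k$ for even $k$ and $R_{k+1}=X'R_k$ for odd $k$. As $X^2=X'^2=\Id$, we have
\begin{equation}\label{eq: shift}
H_0R_k=R_{k-1}+R_{k+1}.
\end{equation}
For $k\neq l$, the matrix $R_k^\top R_l$ is the $U\times U$ submatrix of a nonempty alternating word in $X$ and $X'$. Such a word has the form $\pm D^aW_jD^b$ with $j\geq1$. Hence Lemma~\ref{l: U} gives
\begin{equation}\label{eq: orthogonal}
R_k^\top R_l=\delta_{kl}\Id+o(1).
\end{equation}

Since $\|x\|_\infty\to0$, there is a unit vector $w\in\R^U$ with $w\perp x$ and $\|w-Dx\|=o(1)$. Let $R:=(R_{-1},R_0,R_1)$. Using $DX=-X'D$, we get $H=H_0+RBR^\top+o(1)$, where
$$B:=\begin{pmatrix}-t\,\Id&-ww^\top&0\\-ww^\top&L(xx^\top-ww^\top)&-xx^\top\\0&-xx^\top&t\,\Id\end{pmatrix}.$$

We first solve the model in which \eqref{eq: orthogonal} is exact. Let $\mathcal P$ be the adjacency operator of the path $\Z$, acting on $\ell_2(\Z;\R^U)$, and let $B$ act on the sites $-1,0,1$. In an orthonormal basis of $\R^U$ containing $x$ and $w$, the operator $\mathcal P+B$ is a direct sum of tridiagonal matrices of three kinds.
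\begin{enumerate}
\item In the directions orthogonal to $x$ and $w$, it is the path with diagonal entries $-t$ at $-1$ and $t$ at $1$.
\item In the direction $x$, it is the same matrix with the edge $\{0,1\}$ deleted and the diagonal entry $L$ at $0$.
\item In the direction $w$, it is the matrix of the first kind with the edge $\{-1,0\}$ deleted and the diagonal entry $-L$ at $0$.
\end{enumerate}
Define a positive sequence by
$$\psi_0:=1,\qquad\psi_k:=L\gamma^{k-1},\qquad\psi_{-k}:=\ell\gamma^{k-1}\qquad(k\geq1).$$
By \eqref{eq: parameters} and \eqref{eq: t}, the first matrix maps $\psi$ to $2s\psi$. The other two map it to sequences which are coordinatewise at most $2s\psi$. The only coordinate that needs checking is coordinate $0$ for the second matrix, which equals $L+\ell=2s$. All off-diagonal entries are nonnegative, so the inequality $2a_ka_{k+1}\leq a_k^2\psi_{k+1}/\psi_k+a_{k+1}^2\psi_k/\psi_{k+1}$ gives $\mathcal P+B\preceq2s\,\Id$. As $\|\mathcal P\|=2$, we obtain
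\begin{equation}\label{eq: model}
B\preceq2s-\mathcal P\preceq\theta(\tau-\mathcal P),\qquad\theta:=\frac{2s+2}{\tau+2}<1.
\end{equation}

It remains to return to $H$. Put $G:=R^\top(\tau-H_0)^{-1}R$, and let $G_*$ be the compression of $(\tau-\mathcal P)^{-1}$ to the sites $-1,0,1$. Since $\tau>2$, the Neumann series of both resolvents converge geometrically. Thus \eqref{eq: shift} and \eqref{eq: orthogonal} give $G=G_*+o(1)$.

By the polar decomposition of $(\tau-H_0)^{-1/2}R$, the inequality $RBR^\top\preceq\tau-H_0$ is equivalent to $G^{1/2}BG^{1/2}\preceq\Id$. In the same way, \eqref{eq: model} is equivalent to $G_*^{1/2}BG_*^{1/2}\preceq\theta\,\Id$. Since $\theta<1$ and $\|G^{1/2}-G_*^{1/2}\|\leq\|G-G_*\|^{1/2}=o(1)$, we have $H_0+RBR^\top\preceq\tau\,\Id$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: example}]
Let $\kappa:=n^{-0.02}$ and
$$W:=(1-\kappa)A_0+\kappa p\,\one\one^\top+\sigma_0N.$$
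Since $\|A_0-p\one\one^\top\|=\sigma_0$, we have $W=\alpha\one\one^\top+\sigma_0M+o(\sigma_0)$. Further, $\kappa p/\sigma_0\geq\kappa\sigma_0/n\geq n^{-0.645}/2$. By Lemma~\ref{l: U}, for large $n$ we have $\sigma_0|N_{ij}|\leq\kappa p$ whenever $i\neq j$. Hence the off-diagonal entries of $W$ lie in $[0,1]$, and
\begin{equation}\label{eq: variance}
\sum_{j\neq i}|W_{ij}-(A_0)_{ij}|\leq3\kappa d_0,\qquad i\leq n.
\end{equation}
By the same lemma, the diagonal entries of $W$ are $o(\sigma_0)$ and its row sums are $d_0+o(\sigma_0)$, uniformly.

Let $A_1$ be the adjacency matrix of the simple graph containing each edge $ij$ independently with probability $W_{ij}$. By \eqref{eq: variance}, the variances in each row add up to at most $3\kappa d_0$. The matrix Bernstein inequality \cite[Theorem~1.4]{tropp} then reads
$$\Prob\{\|A_1-\E A_1\|\geq u\}\leq2n\exp\Big(-\frac{u^2/2}{3\kappa d_0+u/3}\Big).$$
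Together with the scalar Bernstein inequality, this provides a realization such that $\|A_1-W\|=o(\sigma_0)$, all degrees are $d_0+o(\sigma_0)$, and each row of $A_1$ differs from the corresponding row of $A_0$ in $o(d_0)$ places. For any two distinct vertices, at least $\sigma_0^2-o(d_0)\geq d_0/3$ vertices are then adjacent to the first but not to the second.

Apply Lemma~\ref{l: regular} with some $h=o(\sigma_0)$. The change has norm at most $204h$, so we obtain a simple $d$-regular graph with $d=d_0+o(\sigma_0)$ and
$$\|A-\alpha\one\one^\top-\sigma_0M\|=o(\sigma_0).$$
Note that $\sigma=(1+o(1))\sigma_0$. As $\one\one^\top$ has rank one, $s_2(T)\leq\sigma_0\|P_IMP_J\|+o(\sigma_0)$, and Lemma~\ref{l: small cut} gives the bound on $s_2(T)$. By \eqref{eq: spike} and $\la x,\one\ra=O(\ln n)$,
$$s_2(A)\geq\big\la x,(A-\tfrac dn\one\one^\top)x\big\ra\geq(F(s)-o(1))\sigma.$$
The matching upper bound on $s_2(A)$ follows from Theorem~\ref{th: upper} and the continuity of $F$.
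\end{proof}

\section{Vertex-transitive graphs}

In this section, we attach to $s>1$ the numbers $t:=2\sqrt{s^2-s}$ and $b:=2s-\Ftr(s)\in(0,1)$. They satisfy
\begin{equation}\label{eq: b}
b=2s-1-t,\qquad b^{-1}=2s-1+t.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th: transitive}]
\textit{The inequality.} Since $\Ftr(s)\geq2s-1$, the only part of Section~3 which has to be changed is the test vector in Case~2. The matrix $M=\sigma^{-1}(A-\frac dn\one\one^\top)$ is now symmetric, and $M^2$ and $M^3$ have constant diagonals. Hence $\Psi(\Id)=\Id$, while $\Psi(X)$ is a multiple of $\left(\begin{smallmatrix}0&\Id\\ \Id&0\end{smallmatrix}\right)$, which is fixed by $\Psi$. Thus $g_k=1$ and $h_k=h_1$ for all $k\geq1$. Fix $s'>\lim s$ with $\Ftr(s')<\lim\lambda$, let $b$ be attached to $s'$, and put
\begin{equation}\label{eq: f transitive}
f:=\sum_{k=0}^{2K}b^{\lceil k/2\rceil}V_kx.
\end{equation}
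When Corollary~\ref{c: tridiagonal} is applied, the terms containing $h_1$ cancel in pairs. Up to $o(1)$, we get
\begin{align*}
\E\la f,(H-2s')f\ra&=\lambda-2s'+\Big(\frac2b+2-4s'\Big)\sum_{j=1}^Kb^{2j}\\
&=\lambda-\Ftr(s')-b^{2K+1}.
\end{align*}
For large $K$ this gives \eqref{eq: goal}, and the rest of the argument is unchanged.

\smallskip

\textit{The examples.} Fix $s>1$, and choose $p\in(0,1/2)$ with $(1-2p)/\sqrt{p(1-p)}=t$. Let $q\to\infty$ through the powers of $2$, and put $n:=q^2$ and $r:=\lfloor pq\rfloor$. Let $A_0$ be the adjacency matrix of the Cayley graph of $\mathbb F_q^2$ generated by the nonzero points of $r$ lines through the origin. A nontrivial character is trivial on exactly one of the $q+1$ such lines, so its eigenvalue is $q-r$ or $-r$. Hence $A_0-\frac rq\one\one^\top$ has only these two eigenvalues. Put
$$\sigma_0:=\sqrt{r(q-r)},\qquad X:=\sigma_0^{-1}\Big(A_0-\frac rq\one\one^\top\Big),\qquad H_0:=X-DXD,$$
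with singleton classes. The entries of $X$ are $O(n^{-1/2})$, and $X^2=t_nX+\Id$ with $t_n\to t$. The norm of $H_0$ is at most the distance $\sqrt{t_n^2+4}$ between the eigenvalues of $X$. Since $t^2+4<4s^2$, the matrix $2s-H_0$ is positive definite with a uniformly bounded inverse.

Let $x$ be a nontrivial character, normalized in $\ell_2$, with $Xx=-\beta x$, $\beta:=r/\sigma_0$. Put $\theta:=\Ftr(s)+\beta$ and $M:=X+\theta xx^\top$, so that $Mx=\Ftr(s)x$. The vectors $v_k:=V_kx$ are obtained from $x$ by applying $-DXD$ and $X$ alternately. Therefore
$$H_0v_0=-\beta v_0+v_1,\qquad H_0v_k=v_{k-1}+(-1)^kt_nv_k+v_{k+1}\quad(k\geq1).$$
By \eqref{eq: b}, for fixed $K$ the vector \eqref{eq: f transitive}, with $b$ now attached to $s$, satisfies
$$(2s-H_0)f=\theta x+b^{K+1}v_{2K}-b^Kv_{2K+1}+o(1).$$
Corollary~\ref{c: tridiagonal} gives $\E\|v_k\|^2=1+o(1)$. For $k\geq1$, the product $\la x,v_k\ra$ equals $\pm\la x,Z_{k+1}x\ra$ or $\pm\beta\la x,Z_kx\ra$. It tends to zero in $L_2$ by Lemma~\ref{l: words}, because $\Delta(xx^\top)=\Id/n$. So $\la x,f\ra\to1$ in probability. Letting first $n$ and then $K$ tend to infinity, we conclude that
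$$\theta\big\la x,(2s-H_0)^{-1}x\big\ra\to1\quad\mbox{in probability.}$$
Hence, with probability $1-o(1)$, we have $\theta xx^\top\preceq(1+o(1))(2s-H_0)$, and
$$M-DMD\preceq H_0+\theta xx^\top\preceq(2s+o(1))\Id.$$
As in Lemma~\ref{l: small cut}, this yields $\|P_IMP_J\|\leq s+o(1)$ with probability $1-o(1)$.

Finally, let $\kappa:=n^{-1/4}$ and $W:=(1-\kappa)A_0+\kappa p\one\one^\top+\sigma_0\theta xx^\top$. The last term has entries $O(n^{-1/2})$, so $W_{uv}=w(u+v)$ for a function $w:\mathbb F_q^2\to[0,1]$. Include each $g\neq0$ in a connection set independently with probability $w(g)$. Each eigenvalue of the resulting Cayley graph is a sum of independent bounded terms of total variance $O(\kappa n)$. By Bernstein's inequality and a union bound over the characters, some realization $A$ satisfies $\|A-W\|=o(\sigma_0)$, and thus
$$\Big\|A-\frac rq\one\one^\top-\sigma_0M\Big\|=o(\sigma_0).$$
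Then $d/n\to p$ and $\sigma=(1+o(1))\sigma_0$. Since $x\perp\one$, we finish as in the proof of Theorem~\ref{th: example}, using the first part of the present theorem for the upper bound on $s_2(A)$.
\end{proof}

\end{document}
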